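# UNBIASED MONTE CARLO APPROXIMATION BASED ON SCATTERED DATA: THE CRITICAL MOMENT EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy the tails of an unbiased Monte Carlo approximant must be. The data are exact values of a function in $W^l_\infty(\mathbb R^d)$, with $l$ an integer, at a fixed number $N$ of independent uniform sites. The error is measured on an interior subdomain. For $d\ge2$, $l\ge2$, and $N\ge3$, we prove that an unbiased scheme with finite worst-case mean $L^p$-error exists if and only if $p<(4d-1)/(4d-3)$. The exponent is attained by sampling second differences on nearly collinear triples. Neither more sites, more smoothness, nor nonlinear processing can raise it. We also find the exponent for all other $d,l\ge1$ and $N\ge2$. Below the critical exponent, a linear unbiased quasi-interpolant converges at the optimal rate $N^{-l/d}$. Above it, for $d,l\ge2$ and fixed $N\ge3$, we find the order of the least error compatible with a given small bias, apart from logarithmic factors at two values of $p$.

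**Key words.** Monte Carlo approximation, quasi-interpolation, scattered data, unbiased estimation, heavy tails, rational interpolation

**AMS subject classifications.** 41A25, 41A63, 62G05, 65C05, 65D15

## 1. Introduction

The classical Monte Carlo estimate of an integral has no bias, so averaging independent runs eventually removes all of its error. Monte Carlo approximations of functions do not usually have this property. The purpose of this paper is to find what it costs to restore it.

Let $d,l\ge1$ and $N\ge2$ be integers. Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $V$ be a subdomain such that $B(x,c_0)\subset\Omega$ for all $x\in V$ and a fixed $c_0>0$. Let $X_1,\dots,X_N$ be independent and uniformly distributed in $\Omega$. Gao, Sun, Wu, and Zhou [7] studied the quasi-interpolant

$$Q_{\Psi,h}f(x)=\frac{|\Omega|}{N}\sum_{j=1}^Nf(X_j)\Psi_h(x-X_j),\qquad \Psi_h=h^{-d}\Psi(\cdot/h).\tag{1.1}$$

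For $l>d/2$ and $1\le p\le2$, they obtained the mean $L^p$-convergence rate $N^{-l/(2l+d)}$. Their normal limit and confidence intervals are centered at $\mathbb EQ_{\Psi,h}f(x)$, which is a smoothed version of $f$. Letting $h\to0$ with $N$ fixed removes this bias, but makes the mean $L^p$-error blow up for every $p>1$.

We ask whether this is forced by the data. *For which $p$ can the bias be removed while the mean $L^p$-error stays finite? For the other $p$, how fast must the error grow as the bias tends to zero?*

Put $m=\min\{l,N-1\}$ and

$$p^*=\begin{cases}\dfrac{4d-1}{4d-3}&\text{if } d\ge2,\ m\ge2,\\[2mm] \dfrac{2d}{2d-1}&\text{if } m=1,\\[2mm] m+1&\text{if } d=1.\end{cases}\tag{1.2}$$

We establish the following results for noise-free data.

(i) There is a linear scheme $Q$ with $\mathbb EQf(x)=f(x)$ for all $f\in W^l_\infty(\mathbb R^d)$ and $x\in V$, which satisfies

$$\mathbb E\|Qf-f\|^p_{L^p(V)}\le C\,N^{-pl/d}\|f\|^p_{W^l_p(\mathbb R^d)},\qquad f\in W_p^l(\mathbb R^d),\quad 1\le p<p^*.\tag{1.3}$$

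At $p=p^*$ it satisfies a pointwise weak-type estimate (Theorem 3.1).

(ii) Every unbiased scheme, linear or not, has infinite worst-case mean $L^{p^*}$-error on the unit ball of $W^l_\infty(\mathbb R^d)$ (Theorem 4.1).

(iii) Let $d,m\ge2$, fix $N$ and $p^*<p<\infty$, and let $1/p+1/q=1$. As $\varepsilon\to0$, the least worst-case mean $L^p$-error of a scheme with bias at most $\varepsilon$ has order $\varepsilon^{-\gamma(q)/l}$, where

$$\gamma(q)=\min\Big\{\frac dq,\ \frac{2d}q-1,\ \frac{4d-1}q-2\Big\}.\tag{1.4}$$

For $q=d$ and $q=2d-1$, our bounds differ by a logarithmic factor (Theorem 4.2).

The three terms in (1.4) come from single sites, pairs, and nearly collinear triples. The first is achieved by (1.1). The main difficulty is to show that the list stops at three. In the plane, for example, the critical exponent is $7/5$ for three sites and two derivatives, and it is still $7/5$ for any larger numbers of sites and derivatives.

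The scheme (1.1) has been developed further in [6, 19]. For noise-free data at random sites, the optimal rate is $N^{-l/d}$; see Krieg, Novak, and Sonnleitner [12], and [2] for the uniform norm. Those methods are biased. Estimate (1.3) keeps their rate and removes the bias. In statistics, Rosenblatt [18] showed that a density has no unbiased estimator, and Liu and Brown [13] proved nonexistence results for singular problems in general. Low [14] and Derumigny and Schmidt-Hieber [4] quantified the trade-off between bias and variance in the white noise model and several others. Unbiased fits from a finite-dimensional space can be obtained by changing the joint law of the sites [3]. We know of no earlier determination of (1.2) or (1.4).

Several of our tools are borrowed. Removing bias by a telescoping series is due to McLeish [15] and Rhee and Glynn [17], and the cancellation in our triples resembles antithetic multilevel sampling [8]. The $L^p$–$L^q$ duality for unbiased estimators goes back to Barankin [1]. Integration by parts against a prior comes from the van Trees inequality [9]. The cross-multiplication in Lemma 4.3 is the uniqueness argument of rational interpolation, familiar from Welch–Berlekamp decoding [20].

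Section 2 fixes notation. Section 3 constructs the unbiased scheme. Section 4 proves the lower bounds and the trade-off, and section 5 discusses their scope.

## 2. Preliminaries

A translation and a dilation replace Sobolev norms by equivalent ones and affect only constants. We therefore assume that $\Omega\subset B(0,1/2)$. Balls are open, and $\mathbb B=B(0,1)$. The letter $q$ always denotes the exponent conjugate to $p$. For random variables, $\|\cdot\|_p$ is the norm in $L^p(\mathbb P)$. Positive constants $c,C$ may depend on $d,l,p,\Omega,V,c_0$. They are independent of $N$ in section 3 and may depend on $N$ in section 4.

### 2.1. Schemes

Let $\mathcal F$ be the unit ball of $W^l_\infty(\mathbb R^d)$, whose elements we take to be continuous.

**Definition 2.1.** *A scheme $Q$ is a real Borel function $Qf(x)$ of $x\in V$, the sites $X=(X_1,\dots,X_N)$, and the values $f(X_1),\dots,f(X_N)$. It is linear if $Qf(x)=\sum_jw_j(x,X)f(X_j)$. Its bias and its error are*

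$$\operatorname{bias}(Q)=\sup_{f\in\mathcal F,\ x\in V}|\mathbb EQf(x)-f(x)|,\qquad e_p(Q)=\sup_{f\in\mathcal F}\big(\mathbb E\|Qf-f\|_{L^p(V)}^p\big)^{1/p}.$$

*The bias is infinite if some $Qf(x)$ is not integrable. We call $Q$ unbiased if $\operatorname{bias}(Q)=0$.*

Additional randomization does not help, since averaging it out preserves the bias and does not increase $e_p$.

### 2.2. Moment condition and Kergin interpolation

A bounded function $\Psi$ supported in $\mathbb B$ satisfies the *moment condition of order $k$* if $\int\Psi P=P(0)$ for all polynomials $P$ of degree less than $k$. Such functions exist for every $k$.

For smooth $g$ and $r>0$, put $\|g\|_{(r)}=\max_{|\alpha|\le N}r^{|\alpha|}\|D^\alpha g\|_\infty$. The next lemma follows from the Micchelli–Milman formula [16] for the Kergin interpolant [11]. That formula is Newton's formula with each divided difference replaced by an integral of a derivative over a simplex spanned by the nodes.

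**Lemma 2.1.** *Let $k\le N$ points lie in the closure of $B(x,r)$, and let $g$ be smooth. There is a polynomial of degree less than $k$ that agrees with $g$ at these points and whose coefficients in the variable $(z-x)/r$ are at most $C(d,N)\|g\|_{(r)}$ in absolute value.*

## 3. Unbiased Monte Carlo quasi-interpolation scheme

We first estimate $g(0)$ from $\mu+1$ independent points $Y_0,\dots,Y_\mu$, uniform in $\mathbb B$. A *rule* is an expression $Dg=\sum_iw_i(Y_0,\dots,Y_\mu)g(Y_i)$. Put $h_j=2^{-j-3}$ for $j\ge0$.

**Lemma 3.1.** *Suppose that one of the following holds:*

(I) *$\mu\ge1$, either $\mu=1$ or $d=1$, and $\kappa=d(\mu+1)$;*

(II) *$d\ge2$, $\mu=2$, and $\kappa=4d-1$.*

*Then there are functions $\Psi^{(j)}$ of integral one, supported in $\{|y|\le4h_j\}$ and bounded by $Ch_j^{-d}$, and rules $D_j$ whose weights vanish outside events $E_j$, such that for all $g\in W^\mu_\infty(\mathbb B)$,*

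$$\mathbb ED_jg=\int(\Psi^{(j+1)}-\Psi^{(j)})g,\qquad |D_jg|\le Ch_j^{\mu-\kappa}\|g\|_{W^\mu_\infty(\mathbb B)},\qquad \mathbb P(E_j)\le Ch_j^\kappa.\tag{3.1}$$

*Proof.* In case (I), let $\Psi$ satisfy the moment condition of order $\mu$, and put $\Psi^{(j)}=\Psi_{h_j}$. Fix balls $S_1,\dots,S_\mu\subset\mathbb B$ with disjoint closures. Let $Ig$ be the polynomial of degree less than $\mu$ that interpolates $g$ at $Y_1,\dots,Y_\mu$. Define

$$D_jg=|\mathbb B|^{\mu+1}(\Psi^{(j+1)}-\Psi^{(j)})(Y_0)\,(g-Ig)(Y_0)\prod_{i=1}^\mu\frac{\mathbf 1\{Y_i\in h_jS_i\}}{|h_jS_i|}.$$

The difference $\Psi^{(j+1)}-\Psi^{(j)}$ annihilates $Ig$, which gives the expectation. Take $E_j=\{\max_i|Y_i|\le h_j\}$. On this event, $|(g-Ig)(Y_0)|\le Ch_j^\mu\|g\|_{W^\mu_\infty(\mathbb B)}$. This proves (3.1).

In case (II), consider the set of nearly opposite pairs

$$H_h=\Big\{(a,a'):\ h\le|a|,|a'|\le2h,\ \ \Big|\frac a{|a|}+\frac{a'}{|a'|}\Big|\le h\Big\}.$$

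Its volume is comparable to $h^{3d-1}$. With $\theta=|a'|/(|a|+|a'|)$, we have $|\theta a+(1-\theta)a'|\le h^2$ on $H_h$. Taylor's formula gives

$$|g(y)-\theta g(y+a)-(1-\theta)g(y+a')|\le Ch^2\|g\|_{W^2_\infty(\mathbb B)}\tag{3.2}$$

whenever the three points lie in $\mathbb B$.

Draw $(a,a')$ uniformly from $H_h$, and select $a$ with probability $\theta$ and $a'$ otherwise. Let $k_h$ be the law of the selected vector. Each of $a,a'$ is uniform in the shell $\{h\le|y|\le2h\}$, so $k_h$ has density at most $Ch^{-d}$. Let $\Psi^{(j)}$ be the density of the infinite convolution $k_{h_j}*k_{h_{j+1}}*\cdots$. It has the stated support and bound, and $\Psi^{(j)}=k_{h_j}*\Psi^{(j+1)}$.

With $(a,a')=(Y_1-Y_0,Y_2-Y_0)$, define

$$D_jg=|\mathbb B|^3\,\Psi^{(j+1)}(Y_0)\,\frac{\mathbf 1\{(a,a')\in H_{h_j}\}}{|H_{h_j}|}\big[g(Y_0)-\theta g(Y_1)-(1-\theta)g(Y_2)\big].$$

Take $E_j=\{|Y_0|\le2h_j,\ (a,a')\in H_{h_j}\}$. These conditions force all three points into $\mathbb B$, so the expectation is $\int(\Psi^{(j+1)}-k_{h_j}*\Psi^{(j+1)})g$. The other assertions follow from (3.2) and the volume of $H_{h_j}$. ∎

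Define the rules

$$U_Jg=|\mathbb B|\Psi^{(0)}(Y_0)g(Y_0)+\sum_{j<J}D_jg,\qquad Ug=\lim_{J\to\infty}U_Jg.$$

Almost surely only finitely many $E_j$ occur, and we put $U=0$ otherwise. By (3.1), $\sum_j\mathbb E|D_jg|<\infty$. Hence

$$\mathbb EU_Jg=\int\Psi^{(J)}g,\qquad \mathbb EUg=g(0).\tag{3.3}$$

Let $\Lambda=C(1+\sum_jh_j^{\mu-\kappa}\mathbf 1_{E_j})$. We have $\Lambda\le Ch_J^{\mu-\kappa}$ unless some $E_j$ with $j\ge J$ occurs, and this has probability at most $Ch_J^\kappa$. Therefore

$$|Ug|\le\Lambda\|g\|_{W^\mu_\infty(\mathbb B)},\qquad \mathbb P(\Lambda>\lambda)\le C\lambda^{-\kappa/(\kappa-\mu)}.\tag{3.4}$$

**Theorem 3.1.** *For every $N\ge2$ there is an unbiased linear scheme $Q$ such that*

$$\mathbb P\big\{|Qf(x)-f(x)|>\lambda N^{-l/d}\big\}\le C\lambda^{-p^*},\qquad f\in\mathcal F,\ x\in V,\ \lambda>0,\tag{3.5}$$

*and (1.3) holds for $1\le p<p^*$. The constants are independent of $N$. In particular, $e_p(Q)\le CN^{-l/d}$ for $1\le p<p^*$.*

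*Proof.* Use case (II) if $d,m\ge2$, and case (I) with $\mu=m$ otherwise. Then $\kappa/(\kappa-\mu)=p^*$. Reserve $\max\{\mu+1,\lceil N/2\rceil\}$ sites for a correction, and call the others pilot sites. Fix $x\in V$.

*The pilot polynomial.* Choose small balls $S_i'\subset\mathbb B$ around the points of a unisolvent set for polynomials of degree less than $l$. Make them so small that any choice of one point from each is unisolvent, with uniformly bounded Lagrange polynomials.

Among the radii $c_02^{-k}\ge c_0N^{-1/d}$, $k\ge0$, let $R_0$ be the smallest for which every $x+R_0S_i'$ contains a pilot site. Let $Pf$ interpolate $f$ at the first such site in each ball. If there is no such radius, put $R_0=1$ and $Pf=0$.

*The correction.* Let $\mathcal A$ be the event that at least $\mu+1$ reserved sites lie in $B(x,c_0)$. Its probability is independent of $x$ and is at least $c$. Let $R$ be the distance from $x$ to the $(\mu+2)$nd nearest reserved site, truncated at $c_0$. If there is no such site, put $R=c_0$.

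On $\mathcal A$, almost surely exactly $\mu+1$ reserved sites lie in $B(x,R)$. List them by index as $x+RY_0,\dots,x+RY_\mu$. Conditionally on $\mathcal A$, $R$, and the pilot sites, the $Y_i$ are independent and uniform in $\mathbb B$. Define

$$Qf(x)=Pf(x)+\frac{\mathbf 1_{\mathcal A}}{\mathbb P(\mathcal A)}\,Ug,\qquad g(y)=(f-Pf)(x+Ry).$$

This scheme is linear, and it is unbiased by (3.3).

*The pointwise error.* Subtracting the Taylor polynomial of $f$ at $x$ shows that $\|g\|_{W^l_\infty(\mathbb B)}\le C(R_0+R)^l\|f\|_{W^l_\infty}$. Hence

$$|Qf(x)-f(x)|\le\Theta\|f\|_{W^l_\infty},\qquad \Theta=C(1+\mathbf 1_{\mathcal A}\Lambda)(R_0+R)^l.\tag{3.6}$$

If $R_0+R>t$ and $t\ge CN^{-1/d}$, then one of boundedly many fixed balls of radius comparable to $t$ contains at most $\mu+1$ sites of the relevant group. Thus $\mathbb P(R_0+R>t)\le Ce^{-cNt^d}$, and all moments of $N^{1/d}(R_0+R)$ are bounded. Applying (3.4) conditionally gives

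$$\mathbb P(\Theta>\lambda N^{-l/d})\le C\lambda^{-p^*}.$$

This proves (3.5), and also $\|\Theta\|_p\le CN^{-l/d}$ for $p<p^*$.

*The mean $L^p$-error.* Only sites in $B(x,c_0)$ are used. Thus $Qf(x)-f(x)$ has the law of $\int f(x+z)\,d\nu(z)$ for a finitely supported random signed measure $\nu$ whose law does not depend on $x$. By (3.6), $\nu$ has norm at most $\Theta$ as a functional on $W^l_\infty$.

For $f\in C_c^\infty$ and $\varphi\in L^q$, the function $z\mapsto\int f(x+z)\varphi(x)\,dx$ has $W^l_\infty$-norm at most $\|f\|_{W^l_p}\|\varphi\|_{L^q}$. By duality,

$$\Big\|\int f(\cdot+z)\,d\nu(z)\Big\|_{L^p(\mathbb R^d)}\le\Theta\|f\|_{W^l_p}.$$

Fubini's theorem gives (1.3) for such $f$. For general $f\in W^l_p$, take smooth approximants converging in norm and almost everywhere, and apply Fatou's lemma. ∎

*Remark* 3.1. For $d\ge2$, extending case (I) to interpolation of higher degree does not help. Gaining $h^r$ in that way takes $1+\binom{r-1+d}{d}\ge2r$ points, so the ratio $\kappa/r$ is never below the value $2d$ given by pairs. The degenerate triples of case (II) lower it to $2d-\frac12$.

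## 4. Lower bounds and the trade-off between bias and error

For $w\in\mathbb R^N$, write $w(g)=\sum_jw_jg(X_j)$. We first replace an arbitrary scheme by linear weights $w$. We then bound the response of such weights to a narrow bump.

### 4.1. Reduction to linear weights

Fix $\chi\in C_c^\infty(\mathbb B)$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. For $0<h\le1$, let $\Gamma_h=\mathbb B\cap\frac h{4d}\mathbb Z^d$. Every point of $\Omega$ lies within $h/8$ of $\Gamma_h$. Put $\sigma=l+\frac14$, and let $\Phi$ be the family of functions

$$z\mapsto r^\sigma\Big(\frac{z-v}r\Big)^\alpha\chi\Big(\frac{z-v}r\Big),\qquad r\in\{1,\tfrac12,\tfrac14,\dots\},\quad v\in\Gamma_r,\quad|\alpha|\le N.$$

On $\Omega$, this family includes all monomials of degree at most $N$. Let $\Phi_h$ consist of $\Phi$ together with the functions $h^l\chi((\cdot-v)/h)$, $v\in\Gamma_h$.

Enumerate either family as $(\phi_k)$. The supports at each scale have bounded overlap and $\sigma>l$. Hence there is $a_0>0$, independent of $h$, such that

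$$f_\xi=\sum_k\xi_k\phi_k\in\mathcal F\qquad\text{whenever }\ \sup_k|\xi_k|\le a_0.$$

Let the $\xi_k$ be independent of each other and of $X$, with density $\varrho(u)\propto\exp(-1/(a_0^2-u^2))$ on $(-a_0,a_0)$. The score $\psi=-\varrho'/\varrho$ has moments of all orders, and $\mathbb E\psi(\xi_k)=0$, $\mathbb E\xi_k\psi(\xi_k)=1$.

**Lemma 4.1.** *Let $1<p<\infty$, $x\in V$, and $\operatorname{bias}(Q)\le\varepsilon$. Put $K=(\mathbb E_\xi|Qf_\xi(x)|^p)^{1/p}$, a function of $X$, and suppose that $\|K\|_p<\infty$. Then there are weights $w=w(X)$ such that, for all $k$,*

$$|w(\phi_k)|\le CK\quad\text{almost surely},\qquad|\mathbb Ew(\phi_k)-\phi_k(x)|\le C\varepsilon.$$

*Proof.* Fix distinct sites for which $K<\infty$, and put $y_k=\mathbb E_\xi[Qf_\xi(x)\psi(\xi_k)]$. Hölder's inequality gives $|y_k|\le CK$.

Suppose that a finite sum $\sum a_k\phi_k$ vanishes at all sites. Then $Qf_\xi(x)$ is constant along lines in the direction $a=(a_k)$. Multiplying $\sum a_k\psi(\xi_k)$ by the joint density of the coordinates involved gives minus the derivative of that density in the direction $a$. This derivative integrates to zero along every such line. By Fubini's theorem, $\sum a_ky_k=0$.

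Consequently, the map $(\phi_k(X_j))_j\mapsto y_k$ extends to a linear functional $w$ on the span of these vectors. The monomials already span $\mathbb R^N$, so $w$ is unique and measurable. Finally,

$$\mathbb Ew(\phi_k)=\mathbb E_\xi\big[\psi(\xi_k)\,\mathbb E_XQf_\xi(x)\big],$$

which differs from $\mathbb E_\xi[\psi(\xi_k)f_\xi(x)]=\phi_k(x)$ by at most $C\varepsilon$. ∎

For $x\in V$ and $0<h\le1/2$, choose $v\in\Gamma_h$ with $|v-x|\le h/8$, and put $b_h=\chi((\cdot-v)/h)$. Then $b_h(x)=1$, and $b_h$ vanishes outside $B(x,2h)$. Define

$$T(h)=\sup\{|w(b_h)|:\ |w(\phi)|\le1\text{ for all }\phi\in\Phi\},$$

$$T_0(h)=\sup\{|w(b_h)|:\ |w(z^\alpha)|\le1\text{ for all }|\alpha|\le N\}.$$

We have $T\le T_0$, and both vanish unless some site lies in $B(x,2h)$. All estimates below are uniform in $x$.

### 4.2. Moments of the response to a bump

The first estimate will settle the cases $m=1$ and $d=1$.

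**Lemma 4.2.** *If $q=d(m+1)/m$, then $\|T(h)\|_q\le C$.*

*Proof.* Order the sites by distance from $x$, and assume that $X_1\in B(x,2h)$. Put $r_j=\max\{2h,|X_j-x|\}$ and $r_{N+1}=1$. For $1\le k\le m+2$, we construct a smooth $g_k$ that vanishes outside $B(x,r_k)$, agrees with $b_h$ at all sites, and satisfies

$$\|g_k\|_{(r_k)}\le C\prod_{i<k}(r_{i+1}/r_i)^{i-1}.$$

Start with $g_1=b_h$. If $r_{k+1}\le2r_k$, take $g_{k+1}=g_k$. Otherwise, interpolate $g_k$ at $X_1,\dots,X_k$ by Lemma 2.1, and multiply the interpolant by $\chi((\cdot-x)/r_{k+1})$. Both this product and $b_h$ vanish at the remaining sites. The degree is at most $k-1$, which gives the required bound.

Next let $g=g_{m+2}$ and $r=r_{m+2}$. If $r\le1/4$, choose a dyadic $\rho\in[4r,8r)$ and $v'\in\Gamma_\rho$ with $|v'-x|\le\rho/8$. Otherwise take $\rho=1$ and $v'=0$. Interpolate $g$ at the sites in $B(v',\rho)$ by Lemma 2.1, and multiply by $\chi((\cdot-v')/\rho)$. The result agrees with $g$ at all sites. It is a combination of boundedly many members of $\Phi$, with coefficients at most $Cr^{-\sigma}\|g\|_{(r)}$. Therefore

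$$T(h)\le C\frac{r_{m+2}^{\,m-\sigma}}{r_2\cdots r_{m+1}}\le C\frac{r_{m+2}^{-1/4}}{r_2\cdots r_{m+1}},$$

because either $m=l$ or $r_{m+2}=1$.

Now sum over the orderings of the sites and use independence. Since $q>d$ and $q/4<d$, we obtain $\mathbb ET(h)^q\le Ch^d(h^{d-q})^m=C$. ∎

For $d,m\ge2$, we must control every way in which many sites can lie near algebraic curves or surfaces. We do this through a volume estimate for the values of rational functions.

**Lemma 4.3.** *Let $n\ge2$, $L\ge1$, and $0<\eta\le2$. Let $\tau_1,\dots,\tau_n\in[-1,1]$ be distinct, with $|\tau_1|\le\dots\le|\tau_n|$. Put $r_j=\eta+|\tau_j|$ and $\Pi=\prod_{j\ge3}r_j$. Call a pair $(F,G)$ of real polynomials admissible if both have degree at most $n$ and coefficients in $[-1,1]$. For $u\in\mathbb R^n$, let $\beta(u)$ be the maximum of $|G(\zeta)|$ over complex $|\zeta|\le\eta$ and admissible pairs satisfying*

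$$F(\tau_j)=u_jG(\tau_j),\qquad 1\le j\le n.\tag{4.1}$$

*Then, for all $\lambda>0$,*

$$\big|\{u\in[-L,L]^n:\ \beta(u)>\lambda\Pi^{1/2}\}\big|\le C(n,L)\,r_2\min\{\lambda^{-2},\lambda^{-4}\}.$$

*Proof.* We shall use the following fact. Dividing a polynomial with bounded degree and coefficients by a monic polynomial with all roots in $[-1,1]$ gives a quotient with bounded coefficients.

Put $y=\lambda^2\Pi$. For $k\in J\subset\{1,\dots,n\}$, let

$$\delta_{J,k}=\prod_{j\in J\setminus\{k\}}|\tau_k-\tau_j|,\qquad R_{J,k}=\prod_{j\in J\setminus\{k\}}r_j.$$

Suppose that $(F,G)$ is admissible and $|G(\zeta)|^2>y$ for some $|\zeta|\le\eta$. Lagrange interpolation of $G^2$ at the nodes indexed by a nonempty set $J$, with remainder, gives

$$y<\sum_{k\in J}G(\tau_k)^2\frac{R_{J,k}}{\delta_{J,k}}+C\prod_{j\in J}r_j.$$

Hence some $k\in J$ satisfies

$$G(\tau_k)^2\ge\frac{y\,\delta_{J,k}}{2nR_{J,k}}\qquad\text{or}\qquad y\le C_1R_{J,k}.\tag{4.2}$$

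Let $E_{J,k}\subset[-L,L]^J$ be the compact set of vectors for which some admissible pair satisfies (4.2) and the equations (4.1) with $j\in J$. We claim that every line in the $k$th coordinate direction meets $E_{J,k}$ in a set of diameter at most $CR_{J,k}/y$.

This is trivial if the second alternative in (4.2) holds. Otherwise take two points $u,\tilde u$ of the intersection, with pairs $(F,G)$ and $(\tilde F,\tilde G)$. The polynomial $F\tilde G-\tilde FG$ vanishes at $\tau_j$ for $j\in J\setminus\{k\}$. Therefore

$$|u_k-\tilde u_k|\,|G(\tau_k)\tilde G(\tau_k)|=|(F\tilde G-\tilde FG)(\tau_k)|\le C\delta_{J,k},$$

and the claim follows from (4.2).

Now let $\beta(u)^2>y$. Apply (4.2) first to $J=\{1,\dots,n\}$, obtaining $k$, and then to $J'=J\setminus\{k\}$, obtaining $k'$. Thus $u\in E_{J,k}$ and $u|_{J'}\in E_{J',k'}$. For fixed $k,k'$, integrating first in $u_k$ shows that these conditions define a set of volume at most

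$$C\frac{R_{J,k}}y\min\Big\{1,\frac{R_{J',k'}}y\Big\}.$$

Since $R_{J,k}\le r_2\Pi$ and $R_{J',k'}\le\Pi$, summing over $k,k'$ completes the proof. ∎

**Lemma 4.4.** *Let $d\ge2$, $N\ge3$, and $1<q\le2d-\frac12$. If $q\notin\{d,2d-1\}$, then*

$$\|T_0(h)\|_q\le Ch^{\gamma(q)}.$$

*For $q\in\{d,2d-1\}$, the same holds with an additional factor $\log^2(1/h)$.*

*Proof. Step 1: choice of a direction.* There are a constant $L$ and a finite set of unit vectors such that, for any $N$ distinct sites, one of these vectors $e$ satisfies

$$|X_i-X_j|\le L\,|e\cdot(X_i-X_j)|\qquad\text{for all }i,j.\tag{4.3}$$

Indeed, a uniformly random direction satisfies (4.3) with constant $L/2$ with positive probability if $L$ is large. We then pass to a finite net of the sphere.

It suffices to fix $e$ and work on the event $\mathcal G$ that the sites are distinct and (4.3) holds. Rotate coordinates so that $X_j=(t_j,s_j)\in\mathbb R\times\mathbb R^{d-1}$, with $t_j=e\cdot X_j$.

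*Step 2: rational functions.* Suppose that $|w(z^\alpha)|\le1$ for $|\alpha|\le N$. Put $\omega(t)=\prod_j(t-t_j)$ and

$$G(t)=\omega(t)\sum_j\frac{w_j}{t-t_j},\qquad F_i(t)=\omega(t)\sum_j\frac{w_js_j^{(i)}}{t-t_j},\quad 1\le i\le d-1.$$

These are polynomials of degree less than $N$. Expanding the sums at infinity expresses their coefficients through those of $\omega$ and the moments $\sum_jw_jt_j^a$ and $\sum_jw_js_j^{(i)}t_j^a$ with $a<N$. Hence their coefficients are bounded. Moreover, $F_i(t_j)=s_j^{(i)}G(t_j)$.

Fix an index $k$. For $j\ne k$, put $\tau_j=t_j-t_k$ and $u_j=(s_j-s_k)/\tau_j\in[-L,L]^{d-1}$. The polynomial $(F_i-s_k^{(i)}G)/(t-t_k)$ has bounded coefficients and takes the value $u_j^{(i)}G(t_j)$ at $t_j$. In the variable $t-t_k$, we are therefore in the setting of Lemma 4.3 with $n=N-1$, up to a constant factor. For $0<\eta\le2$, define

$$M_k(\eta)=\frac{\min_i\beta(u^{(i)})}{\prod_{j\ne k}(\eta+|\tau_j|)}.$$

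This quantity does not depend on $w$, and

$$|G(\zeta)|\le CM_k(\eta)\prod_{j\ne k}(\eta+|\tau_j|)\qquad\text{for }|\zeta-t_k|\le\eta.\tag{4.4}$$

*Step 3: moments of $M_k$.* Condition on $X_k$. Fix the $\tau_j$, and renumber them as in Lemma 4.3. Put $Z=\Pi^{-1/2}\min_i\beta(u^{(i)})$. Applying that lemma to each of the $d-1$ vectors $u^{(i)}$ gives

$$|\{u\in[-L,L]^{n(d-1)}:Z>\lambda\}|\le C\min\{1,\ r_2\lambda^{-2},\ r_2\lambda^{-4}\}^{d-1}.$$

Let $\vartheta=d-1$ if $q>2d-2$, and $\vartheta=(q-1)/2$ otherwise. Then $\vartheta\le d-1$ and $2\vartheta<q<4(d-1)$. Use the bound $C(r_2\lambda^{-2})^\vartheta$ for $\lambda\le1$, and the third term for $\lambda>1$. This gives $\int Z^q\,du\le Cr_2^\vartheta$.

We have $M_k=Z/(r_1r_2\Pi^{1/2})$ and $ds_j=|\tau_j|^{d-1}du_j\le r_j^{d-1}du_j$. Summing over orderings yields

$$\mathbb E[M_k(\eta)^q\mathbf 1_{\mathcal G}\mid X_k]\le C\int_{-1}^1r^{d-1-q}\,d\tau\int_{-1}^1r^{d-1-q+\vartheta}\,d\tau\,\Big(\int_{-1}^1r^{d-1-q/2}\,d\tau\Big)^{n-2},$$

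where $r=\eta+|\tau|$. The last integral is bounded because $q<2d$. Thus the sites beyond the third contribute only a constant.

For $q\notin\{d,2d-1\}$, the first two integrals are at most $C\eta^{-(q-d)_+}$ and $C\eta^{-(q-2d+1)_+}$. Hence

$$\mathbb E[M_k(\eta)^q\mathbf 1_{\mathcal G}\mid X_k]\le C\eta^{-aq},\qquad a=\frac{(q-d)_++(q-2d+1)_+}q=\frac dq-\gamma(q).\tag{4.5}$$

Here $0\le a<1$. At the two exceptional values of $q$ there is an additional factor $\log(4/\eta)$.

*Step 4: summation by parts.* Label the sites so that $t_1<\dots<t_N$, and put $W_i=\sum_{j\le i}w_j$. Then $|W_N|\le1$ and

$$w(b_h)=W_Nb_h(X_N)+\sum_{i<N}W_i\,\big(b_h(X_i)-b_h(X_{i+1})\big).$$

Fix $i<N$ and put $\Delta=t_{i+1}-t_i$. By (4.3), the difference in the $i$th term is at most $C\min\{1,\Delta/h\}$ in absolute value. It vanishes unless $X_k\in B(x,2h)$ for some $k\in\{i,i+1\}$. Fix such a $k$.

By the residue theorem, $2\pi\sqrt{-1}\,W_i$ is the integral of $G/\omega$ around the boundary of

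$$\{|\zeta|<1,\ \operatorname{Re}\zeta<(t_i+t_{i+1})/2\}.$$

The integrand is bounded on the circular arc, since $|t_j|\le1/2$. On the vertical segment, $t_k$ is a nearest node to $\zeta$. Split this segment into the parts where $\eta/2<|\zeta-t_k|\le\eta$, with $\eta$ dyadic and $\Delta/2\le\eta\le2$. Each part has length at most $2\eta$, and on it $|\zeta-t_j|\ge(\eta+|t_j-t_k|)/4$ for all $j$. By (4.4), its contribution is at most $CM_k(\eta)$.

Put $\Delta_k=\min_{j\ne k}|t_j-t_k|$. We have shown that, on $\mathcal G$ and with any labeling,

$$T_0(h)\le C\sum_k\mathbf 1\{X_k\in B(x,2h)\}\Big(1+\sum_{\eta\le2\text{ dyadic}}\min\{1,\eta/h\}\,M_k(\eta)\,\mathbf 1\{\Delta_k\le2\eta\}\Big).$$

If $q>d$ and $q\ne2d-1$, then $0<a<1$. Minkowski's inequality and (4.5) give

$$\|T_0(h)\mathbf 1_{\mathcal G}\|_q\le Ch^{d/q}\Big(1+\sum_\eta\min\{1,\eta/h\}\,\eta^{-a}\Big)\le Ch^{d/q-a}=Ch^{\gamma(q)}.$$

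At the two exceptional values, the same sum loses at most $\log^2(1/h)$.

If $q<d$, choose $\tilde q\in(q,d)$. Since $\mathbb P(\Delta_k\le2\eta\mid X_k)\le C\eta$, Hölder's inequality and (4.5) for $\tilde q$ bound the conditional $L^q$-norm of the $\eta$th term by $C\eta^{1/q-1/\tilde q}$. These bounds are summable, and we obtain $Ch^{d/q}=Ch^{\gamma(q)}$. ∎

### 4.3. The critical exponent and the trade-off

**Theorem 4.1.** *Let $N\ge2$, let $Q$ be unbiased, and let $f_\xi\in\mathcal F$ be the random function built from $\Phi$. Then*

$$\mathbb E_\xi\mathbb E_X|Qf_\xi(x)|^{p^*}=\infty\qquad\text{for every }x\in V.$$

*Consequently, $e_p(Q)=\infty$ for $p\ge p^*$. If $d,m\ge2$ and $Q$ is linear, then for every $x\in V$ some monomial $f$ of degree at most $N$ has $\mathbb E|Qf(x)|^{p^*}=\infty$.*

*Proof.* Take $p=p^*$. If $m=1$ or $d=1$, then $q=d(m+1)/m$. Otherwise $q=2d-\frac12$ and $\gamma(q)=0$. In either case, Lemma 4.2 or Lemma 4.4 gives $\|T(h)\|_q\le C$.

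Suppose that the moment is finite at $x$, and take $K$ and $w$ from Lemma 4.1 with $\varepsilon=0$. For dyadic $h$, we have $h^\sigma b_h\in\Phi$. Hence

$$1=\mathbb Ew(b_h)\le C\,\mathbb E[KT(h)]\le C\,\big\|K\,\mathbf 1\{\min_j|X_j-x|<2h\}\big\|_p\,\|T(h)\|_q.$$

The right side tends to zero as $h\to0$, by dominated convergence. This is a contradiction. Integrating over $V$ gives the assertion about $e_p$.

For linear $Q$, repeat the argument with its own weights, with $K=\max_{|\alpha|\le N}|w(z^\alpha)|$, and with $T_0$ in place of $T$. ∎

**Theorem 4.2.** *Fix $d\ge2$, $l\ge2$, $N\ge3$, and $p^*<p<\infty$. If $q\notin\{d,2d-1\}$, then for all sufficiently small $\varepsilon>0$,*

$$c\,\varepsilon^{-\gamma(q)/l}\le\inf_{\operatorname{bias}(Q)\le\varepsilon}e_p(Q)\le C\,\varepsilon^{-\gamma(q)/l}.$$

*For $q\in\{d,2d-1\}$, the same holds with the left side divided by $\log^2(1/\varepsilon)$. The upper bound is attained by linear schemes, and by (1.1) when $p\ge d/(d-1)$.*

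*Proof.* For the lower bound, apply Lemma 4.1 with the family $\Phi_h$, where $h^l=C_2\varepsilon$ and $C_2$ is large. For each $x\in V$, either $\|K\|_p=\infty$ or, since $h^lb_h\in\Phi_h$,

$$\tfrac12\le\mathbb Ew(b_h)\le C\|K\|_p\|T_0(h)\|_q.$$

Lemma 4.4 therefore bounds $\|K\|_p$ from below by the asserted order, uniformly in $x$. Integrate the $p$th power over $V$, and use $\|f_\xi\|_\infty\le1$.

For the upper bound, first take $\Psi$ as in section 2.2, of order $l$, and $h\le c_0$. Then (1.1) has bias at most $Ch^l$ and error at most $Ch^{-d/q}$. This gives the first term in (1.4), which is the smallest when $q\le d$.

Next use Lemma 3.1 with $(\mu,\kappa)=(1,2d)$ or $(2,4d-1)$. Since $q<2d-\frac12$, we have $\mu-\kappa/q<0$. By (3.1),

$$\|U_Jg\|_p\le Ch_J^{\mu-\kappa/q}\|g\|_{W^\mu_\infty(\mathbb B)}.$$

For $1\le i\le l$, put $R_i=ic_0/l$. Let $Q_if(x)$ be zero unless $X_1,\dots,X_{\mu+1}\in B(x,R_i)$. On that event, let it equal $U_J[f(x+R_i\,\cdot)]$ evaluated at $Y_j=(X_{j+1}-x)/R_i$, divided by the probability of the event. Set

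$$Q=\sum_{i=1}^l(-1)^{i-1}\binom liQ_i.$$

Then $e_p(Q)\le Ch_J^{\mu-\kappa/q}$. By (3.3), $\mathbb EQf(x)-f(x)$ is, up to sign, the integral against $\Psi^{(J)}(y)\,dy$ of the $l$th difference of $f$ at $x$ with step $c_0y/l$. Hence $\operatorname{bias}(Q)\le Ch_J^l$. Choosing $h_J$ comparable to a small multiple of $\varepsilon^{1/l}$ gives the other two terms in (1.4). ∎

*Remark* 4.1. For $p=2$ and $d\ge3$, the least mean squared error at bias $\varepsilon$ has order $\varepsilon^{-d/l}$ for fixed $N$. Thus the conflict between bias and variance seen in (1.1) cannot be eased by any scheme, even though the data contain no noise. For $p<d/(d-1)$, pairs or triples give a strictly smaller exponent than single sites.

We finish with the effect of averaging independent runs.

**Corollary 4.1.** *Let $d,m\ge2$ and $x\in V$. Let $\bar Q_M$ be the average of $M$ independent runs of a scheme $Q$, each with $N$ sites.*

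1. *For the scheme of Theorem 3.1, $M^\theta(\bar Q_Mf(x)-f(x))\to0$ almost surely for every $f\in\mathcal F$ and every $\theta<2/(4d-1)$.*

2. *For every unbiased linear scheme, there is a monomial $f$ such that*
$$\limsup_{M\to\infty}M^{2/(4d-1)}|\bar Q_Mf(x)-f(x)|=\infty\quad\text{almost surely}.$$
*For this $f$, no centering and scaling of $\bar Q_Mf(x)$ has a nondegenerate normal limit.*

*Proof.* We have $1-1/p^*=2/(4d-1)$. Let $S_M$ be the partial sums of independent copies of a centered variable $\xi$, and let $1\le p<2$. If $\mathbb E|\xi|^p<\infty$, the Marcinkiewicz–Zygmund strong law [10] gives $M^{-1/p}S_M\to0$ almost surely. If $\mathbb E|\xi|^p=\infty$, the second Borel–Cantelli lemma gives $\limsup M^{-1/p}|S_M|=\infty$ almost surely. Apply these facts with Theorems 3.1 and 4.1.

Finally, a law in the domain of attraction of the normal distribution has finite moments of all orders below two [5, Chap. XVII.5], whereas $p^*<2$. ∎

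## 5. Conclusions and discussion

For a fixed number of independent uniform sites, exact data, and integer smoothness, the number $p^*$ in (1.2) is the exact moment threshold for unbiased approximation. Below it, unbiasedness costs nothing in the order of convergence. For $d,m\ge2$, both the threshold and the exponent of the trade-off above it are decided by configurations of at most three sites.

The constants in section 4 depend on $N$, so Theorem 4.2 does not describe the regime in which $N$ grows as the bias decreases. We have not determined the logarithmic factors at $q=d$ and $q=2d-1$, nor the growth of the error at $p=p^*$. Our arguments also leave open whether an unbounded random number of sites, such as a Poisson number, can raise the critical exponent.
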